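\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bounded Stochastic Policy Gradient Iterates in a Gaussian RKHS Can Oscillate Forever}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Stochastic policy gradient ascent in a reproducing kernel Hilbert space (RKHS) drives the gradient of the expected discounted reward to zero. We ask whether the policies themselves converge when they stay bounded. For the Gaussian kernel, scalar actions, bounded rewards and Robbins--Monro step sizes with partial sums $\tau_k$, we prove three results. (i) Almost surely, the mean action at a state switches between the levels $1$ and $-1$ only $o(\sqrt{\tau_k})$ times in $k$ iterations. (ii) In state dimension two or higher the exponent is sharp, even for iterates that remain in a compact set and approach the optimal value. One process with discrete transition laws produces $\tau_k^{1/2-o(1)}$ such reversals along a subsequence, with any prescribed probability below one, for every nonincreasing schedule whose sum of squares is below a given bound. (iii) If the initial and transition laws have densities, the objective is constant or has finitely many critical points in each ball, and bounded iterates almost surely converge uniformly to a critical point.
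\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes an agent whose actions determine both its rewards and the distribution of its next state. When the model is unknown, policy gradient methods improve the agent's policy using sampled trajectories \cite{sutton}. In continuous state spaces one can avoid a fixed parametrization by letting the mean action be a function in a reproducing kernel Hilbert space (RKHS) \cite{lever}. Paternain, Bazerque, Small and Ribeiro \cite{source} constructed unbiased gradient estimates for this setting, later extended to continuing tasks in \cite{continuing}.

Theorem 1 of \cite{source} asserts that the resulting policies converge almost surely to a critical point. The argument given there shows that the gradients tend to zero. The stronger assertion needs at least that the iterates stay bounded, since a critical point need not exist. The question is whether boundedness suffices and, if it does not, how much the policy can keep changing.

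There is reason to expect that it suffices. Gaussian exploration makes expected rewards analytic in the mean action. For analytic objectives of finitely many parameters, bounded descent sequences converge \cite{absil}, and so do bounded stochastic gradient iterates with suitable step sizes \cite{tadic,dereich}. The classical bounded gradient trajectories without a limit rely on nonanalytic functions, both in finite dimension \cite{palis,absil} and in infinite dimension \cite{baillon,polacik}. Policy gradient can cycle in games \cite{mazumdar}, but there the update is not the gradient of a single objective.

We work with the unpruned algorithm of \cite{source}, scalar actions and the Gaussian kernel used in its experiments. Writing $\tau_k$ for the sum of the first $k$ step sizes, our contributions are:
\begin{itemize}
\item[(i)] An almost sure $o(\sqrt{\tau_k})$ bound on the number of times the policy reverses its action at a state (Proposition \ref{prop_upper}).
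\item[(ii)] An MDP with discrete transition laws, in any state dimension $n\geq2$, on which the exponent $1/2$ is attained along a subsequence. This holds with high probability for nonincreasing steps with a given bound on their sum of squares. The iterates stay in a compact set and accumulate on a segment of optimal policies (Theorem \ref{thm_main}).
\item[(iii)] A proof that bounded iterates do converge, uniformly on the state space, when the initial and transition laws have densities (Theorem \ref{thm_density}).
\end{itemize}

The example [cf. (ii)] is the main result, and it faces two obstacles. First, many oscillations must be produced from few variables, because the spectrum of the Gaussian kernel decays quickly. We use a quartic polynomial in $O(d)$ variables whose descent paths turn about $2^d$ times. It is a complex version of Nesterov's Chebyshev--Rosenbrock function \cite{overton}, from which the idea of frequency doubling is taken. Second, each polynomial must eventually stop acting so that a weaker one can take over, and analyticity rules out cutoff functions. We multiply the polynomial by the loss at one terminal state. The algorithm learns the best action at that state only after a long plateau, and in doing so switches the polynomial off (Sections \ref{sec_reversals} and \ref{sec_analysis}).

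The positive result [cf. (iii)] uses no {\L}ojasiewicz inequality and covers all Robbins--Monro step sizes. Two nearby critical policies must be much closer still on a set of positive volume, and a Remez inequality then forces them to coincide (Sections \ref{sec_density} and \ref{sec_density_proof}).

\section{Problem Formulation}

The state space $\cS\subset\mathbb R^n$ is compact with nonempty interior, and actions are real numbers. Let $\cH$ be the RKHS of $\kappa(s,s')=e^{-|s-s'|^2/2}$. Other bandwidth matrices reduce to this one by a linear change of coordinates. The functions
\begin{equation}\label{eq_basis}
s^{\nu}e^{-|s|^2/2}/\sqrt{\nu!},\qquad \nu\in\mathbb N_0^n,
\end{equation}
form an orthonormal basis of $\cH$ \cite{steinwart}. We write $\|\cdot\|$ for the Hilbert norm. It dominates the supremum norm $\|\cdot\|_\infty$ on $\cS$.

Under the policy $h\in\cH$ the action at $s$ is $h(s)+\sigma\xi$, where $\sigma>0$ is fixed and $\xi$ is standard normal. Given an initial law and $\gamma\in(0,1)$, the objective is $U(h)=\E\sum_{t\geq0}\gamma^tr(s_t,a_t)$.

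\begin{assumption}\label{as_reward}
The reward is measurable and $|r(s,a)|\leq B_r$.
\end{assumption}

This assumption is in force throughout. Let $Q(s,a;h)$ be the expected discounted reward from the pair $(s,a)$, and let $\rho_h$ be the normalized discounted distribution of the state. Put $q_h(s,a)=\E\,Q(s,a+\sigma\xi;h)$. The policy gradient is \cite{sutton,lever}
\begin{equation}\label{eq_gradient}
\nabla U(h)=\frac1{1-\gamma}\int\partial_aq_h(s,h(s))\,\kappa(s,\cdot)\,\rho_h(ds).
\end{equation}

Algorithm 3 of \cite{source} starts from $h_0=0$. At iteration $k$ it follows $h_k$ for $T$ steps, where $P(T=t)=(1-\gamma)\gamma^t$. From $s_T$ it runs two rollouts with first actions $h_k(s_T)\pm\sigma\xi_k$ and independent horizons of the same geometric law. With $\hat Q_\pm$ denoting their sums of rewards,\footnote{In \cite{source} these sums carry a further factor $1-\gamma$, which only rescales the step sizes.} the update is
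\begin{equation}\label{eq_update}
h_{k+1}=h_k+\eta_kg_k,\quad g_k=\frac{(\hat Q_+-\hat Q_-)\xi_k}{2(1-\gamma)\sigma}\kappa(s_T,\cdot).
\end{equation}
Given the past, $g_k$ has mean $\nabla U(h_k)$ and a uniformly bounded second moment \cite{source}. The steps are positive and deterministic, with
\begin{equation}\label{eq_steps}
\textstyle\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty.
\end{equation}
Set $\tau_k=\sum_{j<k}\eta_j$, $\delta_k=g_k-\nabla U(h_k)$ and $M_k=\sum_{j<k}\eta_j\delta_j$. We recall what is known, with a short proof showing that no densities are needed.

\begin{proposition}[\cite{source,bertsekas}]\label{prop_known}
Almost surely $M_k$ converges, $\sum_k\eta_k\|\nabla U(h_k)\|^2<\infty$ and $\nabla U(h_k)\to0$.
\end{proposition}
\begin{proof}
The martingale $M_k$ is bounded in $L^2$. The gradient is bounded and Lipschitz (Lemma \ref{lem_regular} in the Appendix), so
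\[
\E U(h_{k+1})\geq\E U(h_k)+\eta_k\E\|\nabla U(h_k)\|^2-C\eta_k^2.
\]
As $U$ is bounded, summing gives the second claim. If $\|\nabla U(h_k)\|\geq2b$ for a large $k$, the norm stays above $b$ while $\tau$ advances by a fixed multiple of $b$. By the second claim this happens finitely often for each $b>0$.
\end{proof}

Proposition \ref{prop_known} does not give a limit policy. If the states are independent and uniform and $r(s,a)=\tanh a$, then \eqref{eq_gradient} is a positive function for every $h$, and no critical point exists. The failure that interests us is oscillation, which we measure as follows.

\begin{definition}
The number of reversals $R_k(s)$ is the largest $R$ for which there are indices $j_0<\dots<j_R\leq k$ along which $h_j(s)$ is alternately at least $1$ and at most $-1$. It is zero if there are no such indices.
\end{definition}

\section{Policy Reversals}\label{sec_reversals}

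The general upper bound is a direct consequence of Proposition \ref{prop_known}.

\begin{proposition}\label{prop_upper}
For every MDP satisfying Assumption \ref{as_reward} and all steps satisfying \eqref{eq_steps}, almost surely $\sup_sR_k(s)=o(\sqrt{\tau_k})$.
\end{proposition}
\begin{proof}
Given $b>0$, choose $J$ such that $\|M_i-M_j\|\leq1$ for $i,j\geq J$ and $\sum_{j\geq J}\eta_j\|\nabla U(h_j)\|^2\leq b$. Each reversal moves the policy by at least $2$ in norm. By the Cauchy--Schwarz inequality,
\[
R_k(s)\leq J+\sum_{J\leq j<k}\eta_j\|\nabla U(h_j)\|\leq J+\sqrt{b\tau_k}.\qedhere
\]
\end{proof}

This proof uses neither analyticity nor boundedness of the iterates. The next theorem shows that together they do not improve the exponent.

\begin{theorem}\label{thm_main}
Let $n\geq2$, $\gamma,\alpha\in(0,1)$ and $\sigma,\Lambda>0$. There are a state $\bar s$ and an MDP on $\cS$ with $|r|\leq1$, with discrete initial and transition laws, and absorbed after at most five steps, that have the following property. For every nonincreasing sequence satisfying \eqref{eq_steps} with $\sum_k\eta_k^2\leq\Lambda$, with probability at least $1-\alpha$:
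\begin{itemize}
\item[(a)] the sequence \eqref{eq_update} is relatively compact in $\cH$, and its limit points form a nondegenerate segment of global maximizers of $U$;
\item[(b)] $\displaystyle\limsup_{k\to\infty}\frac{\log R_k(\bar s)}{\log\tau_k}=\frac12$.
\end{itemize}
\end{theorem}
\begin{proof}
The MDP is built below and analyzed in Section \ref{sec_analysis}.
\end{proof}

For steps proportional to $(k+1)^{-b}$ with $1/2<b<1$, this gives $k^{(1-b)/2-o(1)}$ reversals for infinitely many $k$.

\subsection{A Quartic with Exponentially Many Turns}

Let $\beta=10^{-6}$, $d\geq5$ and $N=2^d$. On $\mathbb C^{d+1}=\mathbb R^{2d+2}$ define
\begin{equation}\label{eq_quartic}
\Phi(z)=\sum_{j<d}|z_{j+1}-z_j^2|^2+\sum_{j\leq d}(|z_j|^2-1)^2+\beta|z_0-\mathrm i|^2,
\end{equation}
where indices start at zero.

\begin{lemma}\label{lem_quartic}
If $\Phi(z)\leq1$, the gradient at $z$ and the Hessian within distance $0.01$ of $z$ have norms bounded independently of $d$. Moreover, consider a finite sequence in $\{\Phi\leq3\beta\}$ that starts within $0.01$ of $(1,\dots,1)$ and has steps of length at most $0.01$. Either $|\nabla\Phi|\geq\beta/(2N)$ at all its points, or $\operatorname{Im}z_d$ alternates at least $N/4$ times between values $\geq1/2$ and values $\leq-1/2$.
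\end{lemma}
\begin{proof}
In the first region $|z_j|\leq2$, and each variable appears in at most three terms of \eqref{eq_quartic}. This bounds the Hessian and the Jacobian of the residuals. Since $\Phi$ is the sum of the squared residuals, it also bounds the gradient.

Along the sequence, $\bigl||z_j|^2-1\bigr|$ and $|z_{j+1}-z_j^2|$ are at most $0.002$. Let $\varphi_j$ be the argument of $z_j$, started near zero and continued along the sequence. The difference $\varphi_{j+1}-2\varphi_j$ is always within $0.01$ of a multiple of $2\pi$, and the steps are too short to change that multiple. Hence $|\varphi_d-N\varphi_0|\leq0.01N$. If $|\varphi_0|$ ever exceeds $1$, then $|\varphi_d|$ reaches $0.99N$. This gives at least $0.99N/\pi-2\geq N/4$ alternations.

Otherwise $\operatorname{Re}z_0\geq1/2$ throughout. The rotations $z_j\mapsto e^{\mathrm i2^jt}z_j$ preserve the two sums in \eqref{eq_quartic}. Their velocity has norm at most $2N$, and they change $\Phi$ at rate $-2\beta\operatorname{Re}z_0$. Thus $|\nabla\Phi|\geq\beta/(2N)$.
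\end{proof}

\subsection{Construction of the Decision Process}

Translate $\cS$ so that it contains an open cube centered at the origin. All states used below lie in this cube. Let $\cZ$ be its section $\{s_n=0\}$, and let $s^\circ$ be the projection of $s$ on $\cZ$. Let $\Pi$ be the orthogonal projection on the closed span $\cH_0$ of the kernels centered in $\cZ$. Comparing values on $\cZ$ shows that
\begin{equation}\label{eq_projection}
\Pi\kappa(s,\cdot)=e^{-s_n^2/2}\kappa(s^\circ,\cdot).
\end{equation}
Fix $\bar s\notin\cZ$ and put $u=(I-\Pi)\kappa(\bar s,\cdot)\neq0$. With $X(h)=\ip hu/4$ we have
\begin{equation}\label{eq_output}
h(\bar s)=4X(h)+(\Pi h)(\bar s).
\end{equation}
Set $B_h=8/\|u\|+3$.

Positive constants $C,c$ depend only on the cube, $\bar s$, $\gamma$, $\sigma$ and $\Lambda$. We first fix a small $\epsilon>0$ and then a small $B_r\leq1$. The construction proceeds in stages $m=1,2,\dots$, each with an integer parameter $d_m$. The constants $c_m>0$ and those in $O_m(\cdot)$ may depend on everything chosen before $d_m$, but not on $d_m$ or on the step sequence. We take $d_m>\max\{d_{m-1},4^m/\epsilon^2\}$, with $d_0=0$, and large enough for the finitely many estimates made about stage $m$. Put
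\begin{equation}\label{eq_parameters}
\begin{aligned}
N_m&=2^{d_m},& w_m&=N_m^{-1/m},\\
T_m&=w_m^{-6},& T_m'&=N_m^2w_m^{-9}.
\end{aligned}
\end{equation}
Note that $w_m$ is exponentially small in $d_m$. We also require $T_m>T'_{m-1}+2\sqrt\Lambda$ for $m\geq2$.

The MDP is a mixture of components, selected by the initial state. Each component has one terminal state $y\in\cZ$, with a target $c_y$ and a loss
\begin{equation}\label{eq_loss}
G_y(a)=\int_{c_y}^a(v-c_y)\,\psi_y(v)\,e^{-(v-c_y)^2/(4\sigma^2)}\,dv,
\end{equation}
where $\psi_y$ is a positive polynomial. Thus $G_y\geq0$, with equality only at $c_y$.

The integrand in \eqref{eq_loss} is a linear combination of derivatives of a normal density of variance $2\sigma^2$. Replacing that variance by $\sigma^2$ and integrating gives a bounded function $\tilde G_y$ with $\E\tilde G_y(a+\sigma\xi)=G_y(a)$. The reward at $y$ will be a negative multiple of $\tilde G_y$, and all other rewards are zero. Terminal states and unused states lead to one fixed absorbing state outside $\cZ$, where the updates vanish.

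Stage $m$ creates finitely many components called pins, and then one called a motor. The motor has initial probability $2^{-m-1}$. The pins share the same probability equally, and if there are none it goes to the absorbing state. We also define functions $f_m\in\cH_0$, starting with $f_0=0$.

\emph{Pins.} For each state $s$ of an earlier motor such that $y=s^\circ$ is not yet terminal, create a component that starts directly at the terminal state $y$. Take $c_y=f_{m-1}(y)$ and $\psi_y=1$. Its contribution to $U$ is $U_y(h)=-\mu_yG_y(h(y))$, where the scale $\mu_y>0$ is chosen below.

\emph{The terminal state of the motor.} Let $P_m$ be the projection on the span of the kernels at all terminal states created so far. Choose a new point $y_m\in\cZ$, and let $e_m$ be the unit vector along $(I-P_m)\kappa(y_m,\cdot)$. Put $\ell_m=\epsilon2^{-m}$ and
\begin{align*}
f_m&=f_{m-1}+\ell_me_m,\qquad c_{y_m}=f_m(y_m),\\
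\psi_{y_m}(v)&=N_m^{-8}+\Bigl(v-f_{m-1}(y_m)-\tfrac12\ell_me_m(y_m)\Bigr)^{8m}.
\end{align*}
The loss therefore has a plateau halfway between $f_{m-1}(y_m)$ and its target.

\emph{The polynomial of the motor.} For odd $m$ let $F_m=X^2/4$. For even $m$, Lemma \ref{lem_fresh} in the Appendix supplies $2d_m+1$ orthonormal vectors, which we call fresh. We take them orthogonal to $\cH_0$, to $u$, to all earlier fresh vectors and to the kernels at the states of all earlier components. Define $z(h)\in\mathbb C^{d_m+1}$ by $\operatorname{Im}z_{d_m}=X(h)$ and by assigning one fresh vector $v$ to each other real coordinate. That coordinate is $1+d_m\ip hv$ for a real part and $d_m\ip hv$ for an imaginary part. Let $F_m(h)=\Phi(z(h))$. For both parities, $\nabla F_m$ is orthogonal to $\cH_0$.

\begin{lemma}\label{lem_motor}
For large $d_m$ there is a component with finitely many new states outside $\cZ$ that reaches $y_m$ at time $4$ with probability $(1+w_m\tilde F_m(h))/16$ and is otherwise absorbed. On $\|h\|\leq B_h$ the function $\tilde F_m$ satisfies
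\begin{equation}\label{eq_approx}
|\tilde F_m-F_m|+\|\nabla\tilde F_m-\nabla F_m\|\leq N_m^{-20}.
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $m$. By \eqref{eq_projection} and Lemma \ref{lem_fresh}, $F=\sum_i\omega_i\prod_{j=1}^4x_{ij}$, where each $x_{ij}$ is either $1$ or $h(s_{ij})/d$, and
\[
\textstyle\sum_i|\omega_i|\leq\exp(O_m(\sqrt d\log d))\leq1/w.
\]
Add two constant terms that cancel, so that $\sum_i|\omega_i|=1/w$.

The initial state selects $i$ with probability $w|\omega_i|$, and selects uniformly one of the eight sign patterns $(b_1,\dots,b_4)$ whose product is $\operatorname{sign}\omega_i$. Each such choice has its own path of four states leading to $y_m$. At its $j$th state the path continues with probability $(1+b_j\chi_{ij}(a))/2$. Here $\chi_{ij}=1$ if $x_{ij}=1$. Otherwise $\chi_{ij}(a)$ is $a/d$ truncated to $[-1,1]$, and the state is placed near $s_{ij}$.

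First evaluate the probability of reaching $y_m$ with the mean actions $h(s_{ij})$. Summing over the patterns gives the stated expression, with $\tilde F=\sum_i\omega_i\prod_j\E\chi_{ij}$. For $|a|\leq B_h$, truncation changes $\E(a+\sigma\xi)/d$ and its derivative in $a$ by at most $e^{-cd^2}$. So the error in \eqref{eq_approx} is at most $N^{-20}/2$. The probability and its gradient depend continuously on the positions of the states, uniformly on the ball. We can therefore move the states to distinct unused points outside $\cZ$ and keep \eqref{eq_approx}.
\end{proof}

Scale the reward at $y_m$ so that the motor contributes
\[
U_{y_m}(h)=-\mu_{y_m}G_{y_m}(h(y_m))\bigl(1+w_m\tilde F_m(h)\bigr),\quad\mu_{y_m}=w_m^7.
\]
Its reward is then $O_m(w_m^7)$. By taking the scales of the pins small and the $d_m$ large, we arrange two bounds: all rewards are at most $B_r$ in absolute value, and those of every component created after motor $m$ are at most $N_m^{-20}$. This completes the MDP, and $U=\sum_yU_y\leq0$.

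Let $f=\lim f_m$, so that $\|f\|\leq\epsilon$. Each $e_m$ vanishes at all earlier terminal states, and hence $f(y)=c_y$ for every terminal $y$. Therefore
\begin{equation}\label{eq_optimal}
\Pi h=f\quad\Longrightarrow\quad U(h)=0=\max U.
\end{equation}
Finally, by \eqref{eq_projection} and the choice of the pins,
\begin{equation}\label{eq_old}
\Pi\kappa(s,\cdot)=P_m\kappa(s,\cdot)
\end{equation}
for every state $s$ of a component created before motor $m$. In particular, these components never move $h$ along $e_m$.

\section{Analysis of the Oscillating Iterates}\label{sec_analysis}

We now prove Theorem \ref{thm_main}. Let $k_m$ be the first index with $\tau_k\geq T_m$. We say that iterations $k_m\leq k<k_{m+1}$ belong to stage $m=m(k)$. For $k<k_1$ put $m(k)=0$ and $F_0=0$. Let $Y_k=\|\Pi h_k-f\|^2$, and let $K\leq\infty$ be the first index at which
\begin{equation}\label{eq_stop}
\|h_k\|>B_h,\quad\text{or}\quad Y_k>1,\quad\text{or}\quad F_{m(k)}(h_k)>1.
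\end{equation}
All estimates below are made up to $K$, which will turn out to be infinite.

An episode in a component with rewards bounded by $b$ gives $\|g_k\|\leq Cb|\xi_k|$. In stage $m$, the components created before motor $m$ do not change the fresh coordinates, and the others have $d_mb\leq B_r$. Consequently,
\begin{equation}\label{eq_zstep}
|z(h_{k+1})-z(h_k)|\leq CB_r\eta_k|\xi_k|,
\end{equation}
where $z$ stands for the single coordinate $X$ if $m$ is odd. Let $M^{(m)}_k$ be the martingale defined like $M_k$, but counting only episodes of motor $m$ and of later components.

\begin{lemma}\label{lem_event}
The following hold together with probability at least $1-\alpha$.
\begin{itemize}
\item[(E1)] $\sup_k\|M_k\|\leq\epsilon$ and $B_r^2\sum_k\eta_k^2\xi_k^2\leq\epsilon^2$. The series over $k<K$ of $\eta_k\ip{\Pi h_k-f}{\delta_k}$ and of $\eta_k\ip{\nabla F_{m(k)}(h_k)}{\delta_k}$ converge, and their partial sums lie in $[-\epsilon,\epsilon]$.
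\item[(E2)] For every integer $i\geq1$, the partial sums of $\eta_k\delta_k$ over the block $\{k:i\leq\tau_k<i+1\}$ have norm at most $i^{-1/3}$.
\item[(E3)] $\sup_k\|M_k^{(m)}\|\leq w_m^6$ for every $m$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq_zstep} and Lemma \ref{lem_quartic}, each martingale in (E1) has variance at most $CB_r^2$. The inequalities of Doob and Markov show that (E1) fails with probability at most $CB_r^2/\epsilon^2$.

Monotonicity of the steps gives $\eta_k\tau_k\leq\Lambda$, so the sum of $\eta_k^2$ over block $i$ is at most $C/i$. Burkholder's inequality \cite{burkholder} bounds the eighth moment of the maximum of a Hilbert-valued martingale by a constant times the fourth moment of its sum of squared increments. Here that is at most $CB_r^8i^{-4}$. So (E2) fails with probability at most $CB_r^8\sum_ii^{-4/3}$. For small $B_r$ these two bounds add up to at most $\alpha/2$.

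The variance of $M^{(m)}$ is $O_m(w_m^{14})$. The $m$th condition in (E3) thus fails with probability $O_m(w_m^2)\leq\alpha2^{-m-1}$.
\end{proof}

The rest of the argument is deterministic and takes place on this event. For $\|h\|\leq B_h$, the function $\tilde F_m$ and its gradient are bounded by a polynomial in $d_m$. Hence $w_m|\tilde F_m|\leq1/2$ and $w_m\|\nabla\tilde F_m\|\leq1$, and
\begin{equation}\label{eq_forces}
\nabla U(h)=-\sum_ya_yG_y'(h(y))\kappa(y,\cdot)-\sum_m\lambda_m(h)\nabla\tilde F_m(h),
\end{equation}
where $a_y\in[\mu_y/2,2\mu_y]$ and $\lambda_m(h)=w_m^8G_{y_m}(h(y_m))$. Define
\[
D_y(h)=\tfrac14\mu_y(h(y)-c_y)G_y'(h(y))\geq0,\qquad D=\textstyle\sum_yD_y.
\]
Before $K$ we have $|h(y)-c_y|\leq1$. On this range, for $y=y_m$, \eqref{eq_loss} gives $G_y(a)=O_m((a-c_y)^2)$ and $(a-c_y)G_y'(a)\geq cN_m^{-8}(a-c_y)^2$. It follows that
\begin{equation}\label{eq_dominate}
d_mN_m^{-20}\lambda_m(h)\leq D_{y_m}(h).
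\end{equation}
Suppose $p\in\cH_0$, $\|p\|\leq1$ and $p(y)=h(y)-c_y$. Since $p$ is orthogonal to every $\nabla F_m$, \eqref{eq_approx} and \eqref{eq_dominate} yield, for pins and motors alike,
\begin{equation}\label{eq_inward}
\ip p{\nabla U_y(h)}\leq-D_y(h).
\end{equation}
Apply this with $p=\Pi h_k-f$ to obtain
\begin{multline}\label{eq_Y}
Y_{k+1}\leq Y_k-2\eta_kD(h_k)\\+2\eta_k\ip{\Pi h_k-f}{\delta_k}+\eta_k^2\|g_k\|^2.
\end{multline}
Summing and using (E1), for every finite $k\leq K$,
\begin{equation}\label{eq_dissipation}
Y_k+\sum_{j<k}\eta_jD(h_j)\leq C\epsilon.
\end{equation}

The next lemma says that when stage $m$ begins, its own directions are almost untouched and the earlier terminal states have settled.

\begin{lemma}\label{lem_settle}
Suppose $k_m\leq K$. At $k=k_m$, both $(\Pi-P_m)h_k$ and the projection of $h_k$ on the fresh vectors of stage $m$ have norm $O_m(w_m)$. For $k_m\leq k\leq K$ we have $\|P_m(h_k-f)\|=O_m(w_m^2)$.
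\end{lemma}
\begin{proof}
Write $w=w_m$. By \eqref{eq_old} and the choice of the fresh vectors, the first two projections are changed only by motor $m$ and later components. Up to $k_m$ these contribute a drift $O_m(w^7)(T_m+\sqrt\Lambda)=O_m(w)$, and a noise at most $w^6$ by (E3).

Put $p_k=P_m(h_k-f)$ and $b_k=P_m\nabla U(h_k)$. There are finitely many terminal states $y$ created before $y_m$. They satisfy $p_k(y)=h_k(y)-c_y$, and their kernels span the range of $P_m$. Thus \eqref{eq_loss}, \eqref{eq_forces} and \eqref{eq_inward} give
\begin{align*}
\ip{p_k}{b_k}&\leq-c_m\|p_k\|^2+O_m(w^7)\|p_k\|,\\
\|b_k\|&=O_m(\|p_k\|+w^7).
\end{align*}
Consider a block of (E2) with $i\geq T_m/2$ and first index $k'$. Its steps are at most $2\Lambda w^6$, and they add up to a number in $[1/2,2]$. The vector $\hat p_k=p_k-P_m(M_k-M_{k'})$ is within $2w^2$ of $p_k$ and satisfies $\hat p_{k+1}=\hat p_k+\eta_kb_k$. Hence, with a smaller $c_m$,
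\[
\|\hat p_{k+1}\|^2\leq(1-c_m\eta_k)\|\hat p_k\|^2+O_m(\eta_kw^4).
\]
So $\|p_k\|\leq\|p_{k'}\|+O_m(w^2)$ within the block. At the start of the next block the norm is at most $e^{-c_m/4}\|p_{k'}\|+O_m(w^2)$. At least $T_m/3$ such blocks precede $k_m$, and initially $\|p_k\|\leq1$. Iterating proves the claim.
\end{proof}

We next show that the plateau keeps motor $m$ running until time $T_m'$.

\begin{lemma}\label{lem_plateau}
If $k_m\leq k<K$ and $\tau_k\leq T_m'$, then $\lambda_m(h_k)\geq c_mw_m^8$.
\end{lemma}
\begin{proof}
Drop the index from $w_m$, $N_m$ and $\ell_m$, and put $\theta_k=\ip{h_k}{e_m}$. Since $P_mf=f_{m-1}$, Lemma \ref{lem_settle} gives $\theta_{k_m}=O_m(w)$ and
\[
h_k(y_m)=f_{m-1}(y_m)+\theta_ke_m(y_m)+O_m(w^2).
\]
Only motor $m$ and later components change $\theta_k$. By (E3), a single step is $O_m(w^6)$, and the noise accumulated over any interval is at most $2w^6$.

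While $\theta_k\in[\ell/2,\ell/2+w]$ we have $\psi_{y_m}(h_k(y_m))=O_m(N^{-8})$, because $w^{8m}=N^{-8}$. The drift of $\theta_k$ is then $O_m(w^7N^{-8}+N^{-20})$. Over a time $T_m'$ it adds up to $O_m(w^4)$, as $N\geq1/w$. Thus $\theta_k$ cannot cross this interval by time $T_m'$.

It follows that $h_k(y_m)\leq c_{y_m}-\ell e_m(y_m)/4$. By \eqref{eq_loss}, the loss on that half line has a positive lower bound independent of $d_m$.
\end{proof}

During stage $m$ the algorithm therefore descends $F_m$, up to errors with a small total.

\begin{lemma}\label{lem_descent}
For $k<K$ and $m=m(k)$, with $\lambda_0=0$,
\begin{equation}\label{eq_decompose}
(I-\Pi)\nabla U(h_k)=-\lambda_m(h_k)\nabla F_m(h_k)+\zeta_k,
\end{equation}
where $\sum_{k<K}\eta_k\|\zeta_k\|\leq C\epsilon$. For $k_m\leq k\leq k'\leq\min\{k_{m+1},K\}$,
\begin{equation}\label{eq_descent}
F_m(h_{k'})+\sum_{j=k}^{k'-1}\eta_j\lambda_m(h_j)\|\nabla F_m(h_j)\|^2\leq F_m(h_k)+C\epsilon.
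\end{equation}
\end{lemma}
\begin{proof}
The first sum in \eqref{eq_forces} lies in $\cH_0$. Write $\zeta_k=\zeta_k'+\zeta_k''$, where $\zeta_k'$ comes from the motors $j<m$.

By \eqref{eq_loss}, $(a-c_y)G_y'(a)/G_y(a)\to2$ as $a\to c_y$. Lemma \ref{lem_settle} makes this ratio at least one at all earlier terminal states. Thus $\lambda_j\|\nabla\tilde F_j\|\leq4D_{y_j}$ for $j<m$, and $\|\zeta_k'\|\leq4D(h_k)$. Also, $\zeta_k'$ is orthogonal to the fresh vectors of stage $m$.

The term $\zeta_k''$ consists of the error \eqref{eq_approx} of motor $m$ and of the motors $j>m$. The former has norm at most $D(h_k)/d_m$ by \eqref{eq_dominate}. The total drift of motor $j$ before $k_j$ is $O_j(w_j)\leq\epsilon2^{-j}/d_j$. With \eqref{eq_dissipation} we get
\begin{equation}\label{eq_errors}
\sum_{k<K}\eta_k\bigl(\|\zeta_k'\|+(1+d_{m(k)})\|\zeta_k''\|\bigr)\leq C\epsilon.
\end{equation}
By Taylor's formula, Lemma \ref{lem_quartic} and \eqref{eq_zstep},
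\[
F_m(h_{j+1})\leq F_m(h_j)+\eta_j\ip{\nabla F_m(h_j)}{g_j}+CB_r^2\eta_j^2\xi_j^2.
\]
Substitute $g_j=\nabla U(h_j)+\delta_j$ and \eqref{eq_decompose}, and note that $|\ip{\nabla F_m}{\zeta_j}|\leq C(\|\zeta_j'\|+d_m\|\zeta_j''\|)$. Summing with (E1) and \eqref{eq_errors} gives \eqref{eq_descent}.
\end{proof}

We can now follow the stages. Suppose that stage $m$ is completed, that is, $k_{m+1}\leq K$. Then for any fixed $c>0$ and large $d_m$,
\begin{equation}\label{eq_small}
\|\nabla F_m(h_k)\|<c/N_m\ \text{ for some $k\geq k_m$ with }\tau_k\leq T_m'.
\end{equation}
Otherwise Lemma \ref{lem_plateau} would make the sum in \eqref{eq_descent} at least $c_mw_m^8N_m^{-2}T_m'=c_m/w_m$, whereas the right side is at most $2$.

We claim that each odd stage starts with $|X|\leq1.1$. This is true for $m=1$, because $\|h_{k_1}\|=O_1(w_1)$. In such a stage \eqref{eq_descent} keeps $F_m\leq1/2$. If the stage is completed, \eqref{eq_small} gives an index with $|X|\leq1/N_m$. Then \eqref{eq_descent} gives $X^2\leq C\epsilon$ at the end of the stage.

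By Lemma \ref{lem_settle}, the even stage that follows starts with $z$ within $C\sqrt\epsilon$ of $(1,\dots,1)$, where $\Phi=2\beta$. For small $\epsilon$, \eqref{eq_descent} keeps $\Phi\leq3\beta$ throughout that stage. In particular $|X|\leq1.1$ at its end, which proves the claim by induction. The third condition in \eqref{eq_stop} therefore cannot occur at $K$, and \eqref{eq_dissipation} excludes the second.

To exclude the first, let $\Pi'$ be the projection on the orthogonal complement of $\cH_0+\mathbb Ru$. By \eqref{eq_decompose},
\begin{equation}\label{eq_rest}
\Pi'h_k=\Pi'\Bigl(M_k+\sum_{j<k}\eta_j\zeta_j\Bigr)+\sum_mJ_m(k),
\end{equation}
where $J_m(k)$ is the sum of $-\eta_j\lambda_m(h_j)\Pi'\nabla F_m(h_j)$ over the indices $j<k$ of stage $m$. It vanishes for odd $m$. For even $m$ it lies in the span of the fresh vectors of that stage.

During an even stage the projection of $h_k$ on this span has norm at most $C/\sqrt{d_m}$, because $|z_j|\leq2$. Projecting the recursion on the span and using (E3) gives
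\[
\sup_{k\leq K}\|J_m(k)\|\leq\frac C{\sqrt{d_m}}+2w_m^6+\sum_{j<K,\ m(j)=m}\eta_j\|\zeta_j\|.
\]
These bounds add up to at most $C\epsilon$, so $\|\Pi'h_k\|\leq1$. We also have $\|\Pi h_k\|\leq1$ by \eqref{eq_dissipation}, and $|X|\leq2$. Hence $\|h_k\|<B_h$ for every finite $k\leq K$, and $K=\infty$.

Now consider an even stage. By \eqref{eq_zstep} and (E1), the steps of $z(h_k)$ have length at most $0.01$. The definition of $z(h)$ gives $\|\nabla F_m\|\geq c|\nabla\Phi|$, so \eqref{eq_small} excludes the first alternative of Lemma \ref{lem_quartic}. Thus $X$ alternates at least $N_m/4$ times by time $T_m'$. By \eqref{eq_output} and $\|\Pi h_k\|\leq1$, each alternation is a reversal at $\bar s$. For every even $m$ there is consequently an index $k\geq k_m$ with
\[
R_k(\bar s)\geq N_m/4,\qquad\tau_k\leq N_m^{2+9/m}.
\]
Together with Proposition \ref{prop_upper}, this proves (b).

For (a), Lemma \ref{lem_settle} and $f_m\to f$ give $Y_{k_m}\to0$. The last two terms of \eqref{eq_Y} form convergent series, so $Y_k\to0$. Each $J_m(k)$ is eventually constant in $k$, and the bounds above are summable. Hence \eqref{eq_rest} converges in norm.

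Only the component along $u$ remains. It is bounded and its increments tend to zero, so its limit points form a compact interval. The interval is nondegenerate by (b). Every limit point of $h_k$ satisfies $\Pi h=f$ and is optimal by \eqref{eq_optimal}. This completes the proof of Theorem \ref{thm_main}.

\section{Processes with Transition Densities}\label{sec_density}

At the limit policies of Theorem \ref{thm_main}, the action affects the value only at terminal states. These lie on a hyperplane, and a function in $\cH$ can change while its values there stay fixed. When the state has a density this freedom disappears.

\begin{theorem}\label{thm_density}
Let $n\geq1$ and let Assumption \ref{as_reward} hold. Suppose that the initial law and all transition laws have Lebesgue densities. Then $U$ is constant or has finitely many critical points in each ball of $\cH$. For all steps satisfying \eqref{eq_steps}, almost surely on the event $\sup_k\|h_k\|<\infty$, the iterates converge to a critical point uniformly on $\cS$ and weakly in $\cH$.
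\end{theorem}
\begin{proof}
See Section \ref{sec_density_proof}.
\end{proof}

No regularity of the rewards or of the densities is required, and the critical points may be degenerate. Neither the densities nor the boundedness can be omitted, by Theorem \ref{thm_main} and by the example after Proposition \ref{prop_known}, respectively.

\section{Convergence Analysis with Transition Densities}\label{sec_density_proof}

Gaussian action densities are positive, so all the measures $\rho_h$ have the same null sets. Write $\rho$ for one of them. It has a Lebesgue density. For a fixed $\rho$-null set and $\rho$-almost every starting state, the trajectory of any policy almost surely avoids that set. In this section constants may depend on the MDP, on a fixed ball of $\cH$ and on the policy $h$ below.

\begin{lemma}\label{lem_isolated}
Suppose that $U$ is not constant, and let $h$ be a critical point in the ball. There is $\delta_0>0$ such that every other critical point $h'$ in the ball satisfies $\|h'-h\|_\infty\geq\delta_0$.
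\end{lemma}
\begin{proof}
At a critical point, the signed measure $\partial_aq_h(s,h(s))\rho_h(ds)$ in \eqref{eq_gradient} annihilates the functions \eqref{eq_basis}. Their span is dense in $C(\cS)$, so
\begin{equation}\label{eq_pointwise}
\partial_aq_h(s,h(s))=0\quad\text{for $\rho$-almost every }s.
\end{equation}
Let $V_h(s)=q_h(s,h(s))$. The performance difference identity \cite{kakade} states that $V_{h'}(s)-V_h(s)$ equals
\begin{equation}\label{eq_performance}
\E\Bigl[\sum_{t\geq0}\gamma^t\bigl(q_h(s_t,h'(s_t))-q_h(s_t,h(s_t))\bigr)\Bigm|h',s_0=s\Bigr].
\end{equation}

Let $j\geq2$ be the least integer for which $\partial_a^jq_h(s,h(s))$ is not zero $\rho$-almost everywhere. Such an integer exists. Otherwise the analytic function $q_h(s,\cdot)$ would be constant for almost every $s$, and \eqref{eq_performance} would make $U$ constant. Choose a set $A$ of positive Lebesgue measure on which the density of $\rho$ is positive and $|\partial_a^jq_h(s,h(s))|\geq c$.

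Let $h'$ be another critical point in the ball, and put $\delta=\|h'-h\|_\infty$. Taylor's formula, Lemma \ref{lem_regular} and \eqref{eq_performance} give $|V_{h'}-V_h|\leq C\delta^j$ almost everywhere. By the Bellman equation, the same bound holds for $|Q(s,a;h')-Q(s,a;h)|$ for $\rho$-almost every $s$ and Lebesgue-almost every $a$. Smoothing in $a$ and using \eqref{eq_pointwise} for $h'$, we obtain
\[
|\partial_aq_h(s,h'(s))|\leq C\delta^j\quad\text{for $\rho$-almost every }s.
\]
For small $\delta$, Taylor's formula also bounds the left side from below by $c|h'(s)-h(s)|^{j-1}$ almost everywhere on $A$. Hence $|h'-h|\leq C\delta^{j/(j-1)}$ almost everywhere on $A$.

Apply Lemma \ref{lem_remez} with $\vartheta\in((j-1)/j,1)$. It gives $\delta\leq C\delta^{\vartheta j/(j-1)}$, where the exponent exceeds one. Since $\delta>0$, this bounds $\delta$ away from zero.
\end{proof}

A closed ball of $\cH$ is weakly compact and equicontinuous, so it is compact in $C(\cS)$. By Lemma \ref{lem_regular}, its critical points form a closed subset. If $U$ is not constant they are isolated by Lemma \ref{lem_isolated}, and so they are finite in number.

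On the event that the iterates are bounded, Proposition \ref{prop_known} and Lemma \ref{lem_regular} show that all their uniform limit points are critical. Since $\|h_{k+1}-h_k\|\to0$, the sequence cannot keep moving between finitely many distinct limit points. It therefore converges uniformly, and being bounded it also converges weakly. If $U$ is constant, then $h_k=M_k$ converges in norm. This proves Theorem \ref{thm_density}.

\section{Conclusion}

We have studied how far vanishing gradients can be upgraded to convergence of policies for stochastic policy gradient ascent with the Gaussian kernel and scalar actions. With initial and transition densities, bounded iterates converge uniformly. Without them, in state dimension at least two, the iterates can stay in a compact set and approach the optimal value while reversing an action $\tau_k^{1/2-o(1)}$ times along a subsequence. No larger exponent is possible. We have not determined whether Theorem \ref{thm_density} holds in the Hilbert norm, or what happens in dimension one without densities.

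\appendix

This appendix collects a regularity property of the objective and two facts about the Gaussian RKHS.

\begin{lemma}\label{lem_regular}
Under Assumption \ref{as_reward}, $q_h(s,\cdot)$ is analytic, and each derivative $\partial_a^jq_h$ is bounded uniformly in $s$, $a$ and $h$. The gradient of $U$ is bounded, and $\|\nabla U(h)-\nabla U(h')\|\leq C\|h-h'\|_\infty$.
\end{lemma}
\begin{proof}
The function $q_h(s,\cdot)$ is the convolution of a normal density with a function bounded by $B_r/(1-\gamma)$. This gives the first claims and bounds \eqref{eq_gradient}.

Let $\delta=\|h-h'\|_\infty$. At every state the two action laws are within $\delta/\sigma$ in total variation, so the laws of the first $t$ steps are within $t\delta/\sigma$. Summing against $\gamma^t$ shows that $\rho_h$ and $\rho_{h'}$ are within $C\delta$ in total variation, and that the two Q-functions differ by at most $C\delta$. The same bound follows for $\partial_aq_h-\partial_aq_{h'}$. Substitution in \eqref{eq_gradient}, with the bound on $\partial_a^2q_h$, finishes the proof.
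\end{proof}

\begin{lemma}\label{lem_fresh}
Let $n\geq2$ and let $\mathcal V\subset\cH$ be finite dimensional. For large $L$ there are $L$ orthonormal vectors orthogonal to $\mathcal V+\cH_0$, each a finite combination of kernels centered in the cube, whose coefficients have absolute sum at most $\exp(C\sqrt L\log L)$.
\end{lemma}
\begin{proof}
Let $q=\lceil(L+\dim\mathcal V)^{1/2}\rceil$. In the plane of the first and last coordinates, take a grid of $(q+1)^2$ points of the cube, with spacing $c/q$ and one row on $\cZ$.

Each Lagrange polynomial of the grid has degree at most $2q$ and coefficients of absolute sum at most $(Cq)^{2q}$. Multiply it by $e^{-|s|^2/2}$ and normalize it at its node. By \eqref{eq_basis}, the result has norm at most $e^{Cq\log q}$. These functions are biorthogonal to the kernels of the grid. Hence every unit vector in the span of those kernels has coefficients at most $e^{Cq\log q}$.

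By \eqref{eq_projection}, a vector in this span is orthogonal to $\cH_0$ as soon as it vanishes on the row in $\cZ$. Imposing this and orthogonality to $\mathcal V$ leaves dimension at least $q^2-\dim\mathcal V\geq L$.
\end{proof}

\begin{lemma}\label{lem_remez}
Let $A\subset\cS$ have positive Lebesgue measure, and let $B>0$ and $\vartheta\in(0,1)$. There is $C$ such that, for $0<b<1$, every $g\in\cH$ with $\|g\|\leq B$ and $|g|\leq b$ almost everywhere on $A$ satisfies $\|g\|_\infty\leq Cb^\vartheta$.
\end{lemma}
\begin{proof}
Let $\Omega\supset\cS$ be a ball of radius $r$ centered at the origin. The Remez inequality of Brudnyi and Ganzburg \cite{brudnyi} states that a polynomial $p$ of degree at most $q$ satisfies
\[
\sup_\Omega|p|\leq\Gamma^q\sup_A|p|,\qquad\Gamma=4n|\Omega|/|A|.
\]
Removing a null set from $A$ does not change $\Gamma$.

Expand $g$ in the basis \eqref{eq_basis}, and let $p$ be the part of $e^{|s|^2/2}g$ of degree less than $q$. By the Cauchy--Schwarz inequality, the remainder on $\Omega$ is at most $B(\sum_{i\geq q}r^{2i}/i!)^{1/2}$. For any $L>1$ this is at most $C_LL^{-q}$. Therefore $\|g\|_\infty\leq C_L'\Gamma^q(b+L^{-q})$. Choosing $q=\lceil\log(1/b)/\log L\rceil$ gives the exponent $1-\log\Gamma/\log L$, which exceeds $\vartheta$ for large $L$.
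\end{proof}

\end{document}
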